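# THE JACOBI CONDITION AND NEGATIVE CURVATURE IN THE PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zeidan interpreted the Jacobi condition along one extremal as the existence of a canonical transformation that makes the Hamiltonian concave-convex there. We prove a version for all extremals at once, in which concavity takes its invariant form, negative curvature. Let the Hamiltonian be smooth, satisfy the strengthened Legendre condition, and have a flow defined on the whole time interval. Then, in any dimension, there are no conjugate points inside the interval if and only if canonical transformations arbitrarily close to the identity make the curvature arbitrarily negative on any given compact set away from the end times. These transformations preserve the Legendre condition and the endpoints and action of every extremal. A corresponding approximation theorem holds for simple Finsler metrics. On closed surfaces we obtain a converse of Anosov's theorem: a Finsler geodesic flow is Anosov if and only if it is smoothly conjugate to the geodesic flow of a Finsler metric, possibly nonreversible, of negative flag curvature.

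**1. Introduction.** Let $H(t,x,p)$ be the Hamiltonian of the Bolza problem

$$(P)\qquad \text{minimize}\quad l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt .$$

If $H$ is concave in $x$ and convex in $p$, every extremal is optimal for its own endpoints. Zeidan [18] reduced nonconvex problems to this case. She showed that a solution of a Riccati inequality along an extremal generates a canonical transformation after which the Hamiltonian is locally concave-convex, and that for smooth data the inequality is solvable exactly when the Jacobi condition holds. Her transformation depends on the extremal. Bansil and Mészáros [6] used a single linear transformation to obtain global sufficient conditions. One is led to ask whether the absence of conjugate points is always due to a concavity that a single transformation reveals.

Concavity in $x$ depends on the coordinates. Its invariant form is nonpositivity of the curvature of the Hamiltonian system, in the sense of Foulon [9] and Agrachev and Gamkrelidze [4]. Negative curvature excludes conjugate points [2] and, on an energy level, forces hyperbolicity [3, 5]. It also yields smooth optimal syntheses in certain infinite horizon problems [1]. These results all pass from curvature to optimality or to dynamics. In Riemannian geometry the converses fail. There are Anosov surfaces with regions of positive curvature [8], and a recent preprint [16] gives a closed manifold without conjugate points that admits no metric of nonpositive curvature.

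We prove that the converse holds once canonical transformations are allowed. On a finite horizon this is so in every dimension (Theorems 1 and 2). On an infinite horizon we prove it for geodesic flows of closed surfaces (Theorem 3). In particular, an upper bound on flag curvature is a flexible condition. This recalls Lohkamp's results on Ricci curvature [14] and contrasts with the rigidity of Busemann's nonpositive curvature for Finsler metrics [13].

We use Nash's decomposition into squares [15] and the rapid oscillations of convex integration [10]. Burago and Ivanov [7] have used symplectic perturbations to construct Finsler metrics with prescribed dynamics. The difficulty here is that one oscillation acts in one direction only, and negative curvature is not preserved when directions are superposed. We overcome it by arranging that, on each extremal, every oscillation that could do harm is either negligible or dominant.

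**2. Discussion of the problem and main results.** Smooth means $C^\infty$. We assume:

(H) $H$ is smooth on $[a,b]\times\mathbf R^{2n}$, $H_{pp}$ is positive definite, and every solution of the Hamiltonian equations exists on $[a,b]$.

These solutions are the *extremals*. A dot denotes differentiation along them. The sufficient condition of [18] asks for a symmetric matrix function $Q$ with $\mathcal R(Q)>0$, where

$$\mathcal R(Q)=\dot Q-QH_{pp}Q+H_{xp}Q+QH_{px}-H_{xx}.$$

If $(h,\delta p)$ solves the linearized equations and $\pi=\delta p+Qh$, then

$$\dot h=\Gamma h+H_{pp}\pi,\qquad \dot\pi=-\Gamma^T\pi+\mathcal R(Q)h,\qquad \Gamma=H_{px}-H_{pp}Q .$$

There is exactly one symmetric $Q$ for which the equation $\dot h=\Gamma h$ preserves the norm $|h|^2=\langle H_{pp}^{-1}h,h\rangle$, namely

$$Q_H=\tfrac12H_{pp}^{-1}\big(H_{px}H_{pp}+H_{pp}H_{xp}-\dot H_{pp}\big)H_{pp}^{-1}.$$

With this choice,

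$$\tfrac12\tfrac{d}{dt}|h|^2=\langle\pi,h\rangle,\qquad \tfrac12\tfrac{d^2}{dt^2}|h|^2=\langle H_{pp}\pi,\pi\rangle+\langle\mathcal R(Q_H)h,h\rangle. \tag{2.1}$$

DEFINITION. The *curvature* of $H$ is $K_H=-H_{pp}\mathcal R(Q_H)$. We write $K_H\le -M$ if $\mathcal R(Q_H)\ge MH_{pp}^{-1}$.

Thus negative curvature means that Zeidan's inequality holds with an explicit matrix, so that it can be checked pointwise. For $H=\frac12|p|^2+U(t,x)$ we have $K_H=U_{xx}$. By (2.1), an extremal along which $K_H\le0$ has no conjugate points.

A *canonical transformation* is a smooth family $\Phi_t$ of symplectic diffeomorphisms of $\mathbf R^{2n}$. It carries the extremals of $H$ to those of a *transformed Hamiltonian* $H^*$.

THEOREM 1. *Assume* (H). *The following are equivalent.*

(i) *No extremal has a pair of conjugate points in $(a,b)$.*

(ii) *For every compact set $C\subset(a,b)\times\mathbf R^{2n}$ and all $M,\epsilon>0$ there is a canonical transformation $\Phi$ such that $H^*$ satisfies* (H),

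$$K_{H^*}\le -M\ \text{ on } C,\qquad \|\Phi-\mathrm{id}\|_{C^0}<\epsilon,\qquad \|H^*-H\|_{C^1}<\epsilon ,$$

*and $\Phi=\mathrm{id}$, $H^*=H$ outside a compact subset of $(a,b)\times\mathbf R^{2n}$.*

(iii) *$H$ is the limit, in $C^1$ on compact sets, of smooth Hamiltonians $H^j$ with $H^j_{pp}>0$ such that, on each compact subset of $(a,b)\times\mathbf R^{2n}$, $K_{H^j}\le0$ for all large $j$.*

REMARK. In (ii), corresponding extremals coincide near $t=a$ and $t=b$. They also have the same action. Indeed, as functions on the space of extremals, both actions have the differential $p(b)dx(b)-p(a)dx(a)$, and they agree outside a compact set. So the transformation changes neither the boundary data nor the cost of any extremal of $(P)$.

REMARK. Transformations that map fibres $x=\text{const}$ to fibres, such as those of [18], leave the curvature unchanged (see Lemma 1). Ours must therefore mix $x$ and $p$.

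We turn to parametric problems. A *Finsler metric* on a manifold $\mathcal M$ will be given by its dual norm. This is a smooth positive function $H$ on $T^*\mathcal M\setminus0$, positively homogeneous of degree one, with $(H^2)_{pp}>0$. Reversibility is not required. A canonical transformation is *homogeneous* if it is a diffeomorphism of $T^*\mathcal M\setminus0$ preserving $p\,dx$, and then $H^*=H\circ\Phi^{-1}$. Closeness is measured on $\Sigma=\{H=1\}$. On Jacobi fields normal to a geodesic, the curvature of $H^2/2$ is the flag curvature.

A metric on a compact manifold with boundary is *simple* if the boundary is strictly convex, every geodesic reaches it in both directions, and there are no conjugate points.

THEOREM 2. *Let $H$ be a simple Finsler metric on a manifold $D$ of dimension at least two. Let $C$ be a compact subset of the interior of $D$, and let $M>0$. There is a homogeneous canonical transformation, equal to the identity near $\partial D$, such that $H^*$ is a simple Finsler metric with flag curvature at most $-M$ over $C$. It has the same boundary distance function as $H$, and it can be taken arbitrarily $C^1$-close to $H$.*

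THEOREM 3. *Let $H$ be a Finsler metric on a closed surface. Its geodesic flow is Anosov if and only if there is a homogeneous canonical transformation $\Phi$ such that $H\circ\Phi^{-1}$ is a Finsler metric of negative flag curvature. In that case $\Phi$ can be taken arbitrarily $C^0$-close to the identity, and $H\circ\Phi^{-1}$ arbitrarily $C^1$-close to $H$.*

REMARK. We do not prove Theorem 3 in higher dimensions, and we do not claim that the new metrics are reversible.

Theorems 1 and 2 are proved in §5, and Theorem 3 in §6.

**3. Jacobi curves. Oscillating transformations.** We treat two settings together.

(T) The Hamiltonian is time-dependent. The space $Z=\mathbf R^{2n}$ labels the extremals by their values at a fixed time, and $\phi_t z$ is the point of the extremal $z$ at time $t$.

(F) The Hamiltonian is positive and homogeneous on $T^*\mathcal M\setminus 0$, with flow $\phi_t$, and $\dim\mathcal M=n+1$. Now $Z$ is a hypersurface of $\Sigma$ transversal to the flow. We identify $T_zZ$ with the contact plane by projecting along the flow.

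In both cases the *Jacobi curve* $\Lambda(t,z)$ is the Lagrangian subspace of $T_zZ$ that $d\phi_t$ carries into the tangent space of the fibre. We give corresponding extremals of $H$ and $H^*$ the same label. The Jacobi curves of $H^*$ are then those of the old flow with respect to the inverse images of the fibres under $\Phi$.

The first lemma is the known expression of curvature as a matrix Schwarzian derivative [2, 3].

LEMMA 1. *Suppose that $\Lambda(t,z)=\{\eta=S(t)\xi\}$ in linear symplectic coordinates $(\xi,\eta)$ on $T_zZ$, and put $A=\dot S$. The Legendre condition ($H_{pp}>0$ in* (T), *$(H^2)_{pp}>0$ in* (F)*) is equivalent to $A>0$. When it holds, the curvature is at most $-M$ if and only if*

$$\mathcal N[A]:=\tfrac34\dot AA^{-1}\dot A-\tfrac12\ddot A\ \ge\ MA .$$

PROOF. In case (T), write the solutions of the linearized equations as $h=X\xi+Y\eta$. Then $S=-Y^{-1}X$, and since the flow is symplectic, $A=Y^{-1}H_{pp}(Y^T)^{-1}$. Hence $B=A^{-1}=Y^TH_{pp}^{-1}Y$.

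Let $\Pi$ be the matrix of the vectors $\pi$ belonging to the columns of $Y$. The matrix $Y^T\Pi$ is symmetric, so (2.1) gives

$$\dot B=2Y^T\Pi,\qquad \tfrac12\ddot B-\tfrac14\dot BB^{-1}\dot B=Y^T\mathcal R(Q_H)Y .$$

Multiplying the last equation on both sides by $A$ turns its left side into $\mathcal N[A]$.

In case (F) the same computation applies to the variations in the contact plane, which are the normal Jacobi fields. There $H_{pp}$ is restricted to $\ker H_p$, and its positivity on that space is equivalent to $(H^2)_{pp}>0$. Q.E.D.

We regard a function on $Z$ as constant along extremals. In case (F), several pairs $(t,z)$ may describe the same point $\phi_tz$. Each of them then contributes one covector $d\theta$ at that point, and one term to the sums below. We write $X_\theta$ for the Hamiltonian vector field of $\theta$.

LEMMA 2. *For $i=1,\dots,m$, let $Z_i$ be a space of extremals as above, $\theta_i$ a $C^1$ function on it, and $\mathcal S_i$ a compact set of pairs $(t,z)$. Let $w_{i,k}(t,z,u)$, $k=1,2,\dots$, be smooth functions that vanish for $(t,z)\notin\mathcal S_i$ and are bounded, with all derivatives, independently of $k$. Assume that at each point the covectors $d\theta_i$ contributed by the sets $\mathcal S_i$ are proportional.*

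*Then there are canonical transformations $\Phi_k$, homogeneous in case* (F) *and supported on the points described by the $\mathcal S_i$, such that $\Phi_k\to\mathrm{id}$ uniformly and the transformed Hamiltonians $H_k$ tend to $H$ in $C^1$. Up to an error that tends to zero uniformly, together with all its $t$-derivatives, the Jacobi curves of $H_k$ are obtained from those of $H$ by the shear*

$$v\mapsto v-\sum \partial_u^2w_{i,k}(t,z,k\theta_i(z))\,d\theta_i(v)\,X_{\theta_i}. \tag{3.1}$$

In coordinates in which the $d\theta_i$ involve only $\xi$, (3.1) reads

$$S\mapsto S+\sum\partial_u^2w_{i,k}\;d\theta_i\otimes d\theta_i. \tag{3.2}$$

If $f(t,z,u)$ is periodic in $u$ with mean zero, it equals $\partial_u^2w$ for a periodic $w$, so $f$ may be used as the coefficient in (3.2).

PROOF. Let $\theta_{i,k}$ be the mollification of $\theta_i$ at scale $1/k$ by an even kernel. If $z_k\to z_0$, then in local coordinates

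$$k\theta_{i,k}(z_k+y/k)-k\theta_i(z_k)\to d\theta_i(z_0)y\quad\text{in }C^\infty_{\rm loc}. \tag{3.3}$$

This property persists under composition with smooth maps. Put

$$G_k=k^{-2}\sum w_{i,k}(t,z,k\theta_{i,k}(z)).$$

In case (T), let $\Psi_{k,t}$ be the time-one map of the autonomous Hamiltonian $G_k(t,\cdot)$ on $Z$, and put $\Phi_{k,t}=\phi_t\Psi_{k,t}\phi_t^{-1}$. In case (F), $G_k$ is a function on $\Sigma$, which we extend homogeneously of degree one. Let $\Phi_k$ be its time-one map, and let $\Psi_{k,t}=\phi_{-t}\Phi_k\phi_t$, the time-one map of $G_k\circ\phi_t$.

In both cases the tangent spaces of the fibres, pulled back by $\phi_t$, get replaced by their inverse images under $\Psi_{k,t}$. Moreover, in a Darboux chart $\Psi_{k,t}$ is the time-one map of a Hamiltonian of the displayed form, which we again call $G_k(t,\cdot)$.

Let $(t_k,z_k)\to(t_0,z_0)$. Near this limit we may discard the terms whose supports do not contain it. The linear forms $\ell_i=d\theta_i(z_0)$ of the remaining terms are proportional. By (3.3) and the Arzelà–Ascoli theorem, along a subsequence

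$$k^2G_k(t,z_k+y/k)\to\sum\bar w_i(t,\ell_i(y))$$

in $C^\infty_{\rm loc}$ with respect to $(t,y)$, where $\bar w_i(t,u)=\lim w_{i,k}(t,z_k,k\theta_i(z_k)+u)$. The left side generates $\Psi_{k,t}$ in the variable $y$. The $\ell_i$ are constant along the flow of the right side, so its time-one map is

$$y\mapsto y+\sum\partial_u\bar w_i(t,\ell_i(y))X_{\ell_i}.$$

The time-one maps converge in $C^\infty_{\rm loc}$. Evaluating at $y=0$, we find that $\Psi_{k,t}(z_k)\to z_0$ and that $d\Psi_{k,t}(z_k)^{-1}$ differs from (3.1) by $o(1)$, in both cases with all $t$-derivatives. Since the sequence was arbitrary, the convergence is uniform. In case (F) the shear fixes the radial direction and preserves the contact plane, so the conclusion passes to the Jacobi curves.

Finally, in the same coordinates,

$$H_k-H=\int_0^1(\partial_tG_k)\circ\exp(-sX_{G_k})\,ds .$$

The function $\partial_tG_k$ and its first derivatives are $O(1/k)$. The maps $\exp(-sX_{G_k})$ have bounded derivatives, because $G_k$ is bounded in $C^2$. Hence $H_k\to H$ in $C^1$. Q.E.D.

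**4. Superposing oscillations of rank one.** Fix $M>0$ and a compact interval $I$. Call a symmetric matrix function $A\in C^2(I)$ *good* if $A>0$ and $\mathcal N[A]>MA$ on $I$.

This condition is open, and it is invariant under $A\mapsto E^TAE$ for constant invertible $E$. A diagonal matrix function is good exactly when its entries are. A positive scalar function $\mu$ is good exactly when $y=\mu^{-1/2}$ satisfies $\ddot y>My$.

PROPOSITION 1. *Let $\mathcal K\subset Z$ be compact. Let $\zeta_1(z),\dots,\zeta_m(z)$ be smooth sections spanning a vector bundle of rank $n$, and let $a_j(t,z)$ be smooth and positive near $I\times\mathcal K$. There are smooth functions $f_j(t,z,u_1,\dots,u_j)$, of period one in each $u_i$ and of mean zero in $u_j$, such that*

$$A^*=\sum_j(a_j+f_j)\,\zeta_j\zeta_j^T$$

*is good for all $z\in\mathcal K$ and all $u_1,\dots,u_m$.*

PROOF. *Step 1. Scalar profiles.* Let $e(t)=\exp(\lambda t)$ with $\lambda^2>4M$, so that $e$ is good. Choose $\delta>0$ with $g_j=a_j-\delta e>0$ on $I\times\mathcal K$. Take $\sigma(u)=t_0+r\cos2\pi u$ with $I\subset(t_0-r,t_0+r)$, and put

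$$\kappa_N(t)=\tfrac N2\operatorname{sech}^2Nt,\qquad D_N(t)=\int_0^1\kappa_N(t-\sigma(u))\,du .$$

As $N\to\infty$, $D_N$ converges in $C^2(I)$ to the density of the distribution of $\sigma$, which is positive. The function

$$\mu_j^1(t,z,u)=g_j(t,z)\,\kappa_N(t-\sigma(u))/D_N(t)$$

has mean $g_j$ in $u$. For $y=(\mu_j^1)^{-1/2}$ we have $\ddot y/y=N^2+O(N)$. Fix $N$ so that all the $\mu_j^1$ are good. Since the condition on $y$ is linear, the functions

$$\mu_j^\vartheta=\big(\vartheta(\mu_j^1)^{-1/2}+(1-\vartheta)e^{-1/2}\big)^{-2},\qquad 0\le\vartheta\le1,$$

are good as well. As $j,\vartheta,z,u$ vary, they form a compact set $\mathcal C\subset C^2(I)$ containing $e$. Let $b_0$ bound its norms.

*Step 2. Splitting.* There is an $\epsilon\in(0,1)$ with the following property. Suppose that $v_j\in\mathbf R^n$, $\sum v_jv_j^T\le \mathrm{Id}$, $\nu_j\in\mathcal C$ and $\|E\|_{C^2}\le\epsilon$. Suppose also that for each $j$

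$$\nu_j=e,\quad\text{or}\quad |v_j|^2\le\epsilon,\quad\text{or}\quad |v_j|^2\ge1-\epsilon . \tag{4.1}$$

Then $e\,\mathrm{Id}+\sum(\nu_j-e)v_jv_j^T+E$ is good.

Otherwise take counterexamples with $\epsilon\to0$ and pass to a limit. Only terms with $|v_j|=1$ survive. These vectors are orthogonal, because $\sum v_jv_j^T\le\mathrm{Id}$. The limit is therefore diagonal with entries in $\mathcal C$. So it is good, which contradicts openness.

*Step 3. Heights.* We choose smooth periodic functions $c_j(u)\ge0$ of mean one in the order $j=m,m-1,\dots,1$. Let $h_j$ be an upper bound for the $c_i$ with $i>j$, with $h_m=0$, and put

$$R_j=(1+h_j/\delta)/\epsilon .$$

We require that, for every $q\ge0$,

$$\int_{\{u\in[0,1]\,:\ \epsilon/2<c_j(u)q<2R_j\}}c_j(u)\,du\le\frac{\epsilon\delta}{4b_0}. \tag{4.2}$$

To obtain this, take a step function with $J$ nonzero values, each at least $2$ and each carrying mass $1/J$, whose successive ratios exceed $4R_j/\epsilon$. For a given $q$, at most one of these values lies in the range in (4.2). Take $J$ large and mollify the step function slightly.

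Let $\chi_j:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[\epsilon,R_j]$ and to $1$ outside $(\epsilon/2,2R_j)$. Now define, in increasing order of $j$,

$$P_0=\delta\sum_i\zeta_i\zeta_i^T,\qquad P_j=P_{j-1}+c_j(u_j)\zeta_j\zeta_j^T,\qquad q_j=\zeta_j^TP_{j-1}^{-1}\zeta_j ,$$

$$\nu_j=\mu_j^{\vartheta}(t,z,k_0u_j)\quad\text{with}\quad\vartheta=\chi_j\big(c_j(u_j)q_j\big),$$

where $k_0$ is a large integer. Note that $q_j$ does not depend on $u_j$.

Let a bar denote the mean in $u_j$. By (4.2), $\overline{c_j\nu_j}$ is within $\epsilon\delta/2$, in $C^2(I)$, of the mean of $c_j(u)\mu_j^1(t,z,k_0u)$. The latter tends uniformly to $g_j$ as $k_0\to\infty$. Fix $k_0$ so that $r_j=g_j-\overline{c_j\nu_j}$ has norm at most $\epsilon\delta$, and set

$$f_j=c_j\nu_j-\overline{c_j\nu_j}.$$

*Step 4. Verification.* We have $a_j+f_j=\delta e+c_j\nu_j+r_j$. Put $v_j=\sqrt{c_j}\,P_m^{-1/2}\zeta_j$. Then $\sum v_jv_j^T\le\mathrm{Id}$ and

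$$P_m^{-1/2}A^*P_m^{-1/2}=e\,\mathrm{Id}+\sum(\nu_j-e)v_jv_j^T+E .$$

Here $\|E\|_{C^2}\le\epsilon$, because $\sum\zeta_j\zeta_j^T\le P_m/\delta$.

It remains to check (4.1). If $\nu_j\ne e$, then $c_jq_j<\epsilon$ or $c_jq_j>R_j$. In the first case $P_m\ge P_{j-1}$ gives $|v_j|^2\le c_jq_j<\epsilon$. In the second case we use $P_m-P_j\le(h_j/\delta)P_0$, which gives

$$P_m\le\epsilon R_jP_{j-1}+c_j\zeta_j\zeta_j^T .$$

By the formula for the inverse of a rank one perturbation,

$$|v_j|^2\ge\frac{x}{1+x},\qquad x=\frac{c_jq_j}{\epsilon R_j}>\frac1\epsilon .$$

Hence $|v_j|^2\ge1-\epsilon$, and Step 2 applies. Q.E.D.

**5. Proof of Theorems 1 and 2.** We first prove (i) $\Rightarrow$ (ii) and Theorem 2 together.

In case (T), choose a time in $(a,b)$ later than all those of $C$, and shift it to $t=0$. Label the extremals by their values at that time, and let $\xi(z)=x(0)$. In case (F), let $Z$ consist of the unit covectors on $\partial D$ with outward pointing velocity, and let $\xi(z)\in\partial D$ be the base point. Then $(t,z)\mapsto\phi_tz$, with $t$ running from the time of entry to $0$, parametrizes the interior of $\Sigma$ bijectively.

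In both cases $\ker d\xi=\Lambda(0,z)$. As there are no conjugate points, Lemma 1 applies for interior times $t<0$, in coordinates whose first group is $d\xi$. Thus $A(t,z)$ is a positive quadratic form in $d\xi$. Since $Y$ vanishes at $t=0$, we have $A\ge c\,t^{-2}\,\mathrm{Id}$ for small $t<0$, uniformly on compact subsets of $Z$.

Choose a cutoff function $0\le\psi(t,z)\le 1$, compactly supported in this region and equal to $1$ on a compact neighborhood $C'$ of the points corresponding to $C$. Regard $\xi$ as a map into a Euclidean space, embedding $\partial D$ in case (F), and extend $A$ to a positive form on that space.

Any compact set of positive definite matrices lies in the interior of a cone generated by finitely many matrices of rank one. A partition of unity therefore gives linear functions $\theta_j$ of $\xi$ and smooth $a_j>0$ with

$$A=\sum_ja_j\,d\theta_j\otimes d\theta_j\quad\text{on }\operatorname{supp}\psi .$$

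Extend the $a_j$ positively to a neighborhood of a product $I\times\mathcal K\supset\operatorname{supp}\psi$, and apply Proposition 1 with $\zeta_j=d\theta_j$. Put

$$F_j(t,z,u_1,\dots,u_j)=\chi(t)\int_{-\infty}^t\psi f_j\,dt',$$

where $\chi=1$ for $t\le-2\tau$, $\chi=0$ for $t\ge-\tau$, $|\dot\chi|\le2/\tau$, and $\tau$ is small. These functions have compact support in the interior, and $F_j$ has mean zero in $u_j$. Consider

$$\tilde A=A+\sum_j\dot F_j\,d\theta_j\otimes d\theta_j .$$

For $t\le-2\tau$ it equals $(1-\psi)A+\psi A^*$, which is positive. For $-2\tau\le t\le-\tau$ the added sum is $O(1/\tau)$, while $A\ge c(2\tau)^{-2}\mathrm{Id}$. So $\tilde A>0$ everywhere if $\tau$ is small, and $\mathcal N[\tilde A]>M\tilde A$ on $C'$. Both inequalities hold for all values of the $u_j$.

Now apply Lemma 2 successively $m$ times. At the $j$th step use the single function $\theta_j$ and the coefficient

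$$F_j\big(t,z,k_1\theta_1(z),\dots,k_{j-1}\theta_{j-1}(z),u\big),$$

choosing $k_j$ large after $k_1,\dots,k_{j-1}$ have been fixed. By (3.2), the velocity of the final Jacobi curve is as close as we wish, with two $t$-derivatives, to $\tilde A$ evaluated at $u_j=k_j\theta_j(z)$. By compactness the two strict inequalities persist.

Lemma 1 shows that $H^*$ satisfies the Legendre condition everywhere and has curvature at most $-M$ on the image of $C'$. That image contains the points corresponding to $C$, since $\Phi$ is close to the identity. This proves (ii).

In case (F), the new matrix $S$ is strictly increasing on each geodesic, so there are no conjugate points. The new geodesics have the same entry points, exit points and lengths as the old ones, because $\Phi$ conjugates the flows and is the identity near $\partial D$. This proves Theorem 2.

The implication (ii) $\Rightarrow$ (iii) is immediate. Assume (iii), and suppose that (i) fails along an extremal $\hat z$. Conjugate points are isolated, so we can choose $a<t_0<t_N<b$, not conjugate to each other, with a point conjugate to $t_0$ between them.

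Take a fine partition $t_0<\dots<t_N$. Let $\mathcal A(x_1,\dots,x_{N-1})$ be the action of broken extremals near $\hat z$ with the same endpoints. By the Morse index theorem, $\hat z$ gives a nondegenerate critical point of $\mathcal A$ of positive index.

The flows of $H^j$ converge locally uniformly to that of $H$, by Gronwall's inequality. For large $j$ they have no conjugate points near $\hat z$, by (2.1). So the map taking $(x(t_i),p(t_i))$ to $(x(t_i),x(t_{i+1}))$ is, for $H^j$, a local diffeomorphism on a fixed ball, uniformly close to a diffeomorphism. By degree theory it has a unique smooth inverse on a fixed neighborhood of the point given by $\hat z$, and these inverses converge uniformly.

The corresponding actions $\mathcal A^j$ are therefore smooth on a fixed neighborhood. Their gradients, being the jumps of the momenta, converge uniformly to that of $\mathcal A$. Each critical point of $\mathcal A^j$ is an extremal without conjugate points, and hence a nondegenerate minimum.

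Choose coordinates in which $\mathcal A=\text{const}+|y|^2-|y'|^2$, and let $\mathcal B=\{|y|\le r,\ |y'|\le r\}$. For large $j$, the field $-\nabla\mathcal A^j$ points strictly inward on $|y|=r$ and strictly outward on $|y'|=r$. It has a zero in $\mathcal B$, by degree theory. Each of its trajectories either leaves $\mathcal B$ or converges to a nondegenerate minimum. These alternatives divide $\mathcal B$ into two nonempty relatively open sets, which is impossible. Q.E.D.

**6. Closed surfaces. Proof of Theorem 3.** Negative flag curvature implies the Anosov property [3], and that property is invariant under conjugacy. For the converse, one transformation will confine the nonnegative curvature to short, widely separated pieces of orbits. A second will remove it there.

Write $\{s,t\}=\dddot s/\dot s-\frac32(\ddot s/\dot s)^2$. For $n=1$, Lemma 1 says that a Jacobi curve with slope $s(t)$ has curvature $K[s]=\frac12\{s,t\}$. If $s=\exp2\rho$, this equals $\frac12\{\rho,t\}-\dot\rho^2$. Consequently, replacing $\rho$ by $\psi(\rho)$ adds to the curvature the amount

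$$\dot\rho^2\,\mathcal D\psi(\rho),\qquad\text{where}\quad\mathcal D\psi=\tfrac12\{\psi,\rho\}+1-\psi'^2. \tag{6.1}$$

LEMMA 3. *Given $M,L,\epsilon>0$, there are $R>L$ and a smooth family $\psi_{\lambda,u}$ of increasing diffeomorphisms of $\mathbf R$, with $\lambda\in[0,1]$ and $u\in\mathbf R/\mathbf Z$, such that:*

(a) *$\psi_{\lambda,u}(\rho)=\rho$ if $\lambda=0$ or $|\rho|\ge R$;*

(b) *$\int_0^1\tanh\psi_{\lambda,u}(\rho)\,du=\tanh\rho$;*

(c) *$\mathcal D\psi_{\lambda,u}\le\epsilon$ everywhere, and $\mathcal D\psi_{1,u}\le-M$ on $[-L,L]$.*

PROOF. For $\nu\ge0$ define $g_\nu(\rho)$ by

$$\int_0^1\tanh\big(g_\nu(\rho)+\nu\cos2\pi u\big)\,du=\tanh\rho .$$

The left side is $m_\nu(\tanh g_\nu)$, where $m_\nu$ is an average of increasing Möbius maps of $[-1,1]$ onto itself. Thus $m_\nu'=\int y_u^{-2}du$ with $y_u$ affine. The Cauchy–Schwarz inequality gives $2m_\nu'm_\nu'''\ge3(m_\nu'')^2$. So $m_\nu$ has nonnegative Schwarzian derivative, and $m_\nu^{-1}$ has nonpositive Schwarzian derivative. By the chain rule, $\mathcal Dg_\nu\le0$.

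As $\nu\to\infty$, $m_\nu(\tanh\nu x)\to\frac2\pi\arcsin x$ in $C^3$ on compact subsets of $(-1,1)$. Hence $g_\nu/\nu\to\sin(\frac\pi2\tanh\rho)$ in $C^3[-L,L]$. The limit has positive derivative, so we can fix $N$ with $\mathcal Dg_N\le-M$ on $[-L,L]$.

Let $0\le\chi\le1$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For $R\ge2L$ put

$$\psi_{\lambda,u}(\rho)=g_\nu(\rho)+\nu\cos2\pi u,\qquad\nu=\lambda N\chi(\rho/R).$$

Then (a), (b) and the second part of (c) hold. The $m_\nu$ form a smooth family of diffeomorphisms of $[-1,1]$. So $g_\nu(\rho)-\rho$ is a smooth function of $(\nu,\tanh\rho)\in[0,N]\times[-1,1]$, and $g_\nu'$ is bounded away from zero. The first three derivatives of $\psi_{\lambda,u}$ therefore differ from those of $g_\nu$, with $\nu$ frozen, by $O(1/R)$. Take $R$ large. Q.E.D.

Assume now that the geodesic flow is Anosov, so that the contact plane is $E^u\oplus E^s$. We use two known facts.

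- The bundles $E^u$ and $E^s$ of an Anosov energy level of a convex Hamiltonian are transversal to the fibres [17].
- The weak stable foliation of a volume preserving Anosov flow on a closed 3-manifold is $C^1$ [12].

*Step 1. A model of negative curvature.* Along an orbit take flow-invariant symplectic coordinates with $E^u=\{\eta=0\}$ and $E^s=\{\xi=0\}$. The slope $s$ of the Jacobi curve is then a quadratic form on $E^u$. It is continuous on $\Sigma$, as are its derivatives along the flow. It is increasing and never zero, and $|s(t)|\to\infty$ as $t\to\infty$. Hence $s>0$ and $\dot s/s\ge r_*$ for a constant $r_*>0$.

Define another form $s_0$ by

$$\log s_0(t)=\frac1{T_0}\int_0^{T_0}\log s(t+t')\,dt'.$$

Then $r_0=\dot s_0/s_0\ge r_*$, while $\dot r_0$ and $\ddot r_0$ are $O(1/T_0)$. Fix $T_0$ so large that $K[s_0]<0$ on $\Sigma$.

Call a nonnegative function $v$ along an orbit *$\gamma$-slow* at a point if $|v^{(i)}|\le\gamma v$ there for $i=1,2,3$. Call it *$c$-tame* if it is $c$-slow everywhere and $\dot v+r_0v\ge v/c$. Both properties are preserved under sums and integrals with nonnegative weights. Fix $\gamma,\kappa>0$ such that $K[vs_0]\le-\kappa$ wherever $v$ is positive and $2\gamma$-slow.

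The function $g=s/s_0$ is tame, and so is $g-2\delta$ for a small $\delta>0$. Consider the kernels of integral one

$$e_1(t)=\tfrac\beta\pi\operatorname{sech}\beta t,\qquad e_2(t)=\tfrac\beta2\operatorname{sech}^2\beta t .$$

Take $\beta$ so small that $e_1$ is $\gamma/2$-slow and that $e_1$ and $(g-2\delta)e_2$ are tame. Since $e_2/e_1\to0$ at infinity, there are constants $c$ and $\ell>1$ such that, along every orbit and for every $t_1$, the function

$$P_{t_1}(t)=\delta e_1(t-t_1)+(g(t)-2\delta)e_2(t-t_1)$$

is $c$-tame, and is $\gamma$-slow for $|t-t_1|\ge\ell-1$. We take $c$ large enough that constants are $c$-tame. Note that

$$\delta+\int P_{t_1}(t)\,dt_1=g(t).$$

There is a constant $c_1$ such that every positive $2c$-tame $v$ satisfies

$$1/c_1\le\dot\rho\le c_1,\qquad K[vs_0]\le c_1,\qquad\text{where }\rho=\tfrac12\log(vs_0). \tag{6.2}$$

Apply Lemma 3 with $M=2c_1^3$, $L=1+c_1\ell$ and $\epsilon=\kappa/(2c_1^2)$. Put $T=2c_1(R+2)$.

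*Step 2. Strips without returns.* Cover $\Sigma$ by the interiors of finitely many embedded flow boxes, of time length less than one, over closed transversal discs $D_i$. Let each $D_i$ lie in a slightly larger open disc $Z_i$. If the discs are small, we have the following.

1. There is a $C^1$ function $\theta_i$ on $Z_i$ with $\ker d\theta_i=E^s$.
2. Every return of $Z_i$ to itself in positive time multiplies $d\theta_i$ by a factor whose modulus is at least a fixed number greater than $1$.
3. In suitable coordinates on $Z_i$, some constant direction has positive slope relative to $E^u$ and $E^s$ at every point.

Property 2 holds because return times are bounded below, $\dot s/s\ge r_*$, and $s/d\theta_i^2$ is nearly constant on a small disc.

Given numbers $d_{i,m}\in[\frac18,\frac38]$, $m\in\mathbf Z$, call $m+\frac12\pm d_{i,m}$ the *centres* of the cell $(i,m)$. Let $N_i$ be the set of $z\in D_i$ for which $k\theta_i(z)$ is within $\eta$ of one of these centres. We claim that there is an $\eta\in(0,\frac18)$ such that, for every $k$, the $d_{i,m}$ can be chosen to satisfy

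$$z\in N_i,\quad\phi_tz\in N_j,\quad|t|\le T\quad\Longrightarrow\quad i=j,\ t=0. \tag{6.3}$$

The flow preserves the weak stable foliation. By compactness, every passage from $D_i$ to $D_j$ in time $t\in[0,T]$, other than the trivial one, satisfies $\theta_j(\phi_tz)=h(\theta_i(z))$ with $h$ in a finite list of $C^1$ diffeomorphisms of $\mathbf R$. These can be chosen with $1/c_2\le|h'|\le c_2$, and with $|h'|\ge1+1/c_2$ when $i=j$, for a constant $c_2$. The maps $h_k(u)=kh(u/k)$ satisfy the same bounds.

A violation of (6.3) forces $|h_k(u)-u'|\le(c_2+1)\eta$ for two centres $u,u'$. Only finitely many cells matter, and we treat them one at a time. Each cell can be so related only to a number of cells that is bounded independently of $k$. Each such cell already treated excludes a set of values $d_{i,m}$ of measure $O(\eta)$. So does the cell itself, because $|h_k'|$ is then bounded away from $1$. For small $\eta$ some value remains, and the claim follows.

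Let $b\ge0$ be an even smooth function of integral one supported in $[-1,1]$. Define $\mu_{i,k}(u)$ as the sum of $b((u-u')/\eta)/(2\eta)$ over the centres $u'$ of the cells $(i,m)$. On each interval $[m,m+1]$, the function $\mu_{i,k}-1$ has zero integral and zero first moment. Hence $\mu_{i,k}-1=W_{i,k}''$, where $W_{i,k}$ is bounded, with all derivatives, independently of $k$.

*Step 3. The first transformation.* Take a partition of unity $\beta_i$ subordinate to the flow boxes. For $z\in Z_i$ put

$$g_i(t,z)=\int\beta_i(\phi_{t_1}z)\,P_{t_1}(t)\,dt_1,$$

where $P_{t_1}$ is formed along the orbit of $z$, and the integral is over its passage through the $i$th box at $z$. Each $g_i(\cdot,z)$ is $c$-tame, is $\gamma$-slow for $|t|\ge\ell$, and decays exponentially. At every point of $\Sigma$,

$$g=\delta+\sum g_i(t,z),$$

the sum being over all $(i,t,z)$ for which $\phi_tz$ is that point.

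Truncate $g_is_0/d\theta_i^2$ at large $|t|$ and mollify it in $z$. This gives smooth compactly supported functions $b_i(t,z)$ for which the differences $b_i\,d\theta_i^2/s_0-g_i$ and their first three $t$-derivatives, summed in absolute value over all $(i,t,z)$, are as small as we please.

Apply Lemma 2 with $w_{i,k}=b_i(t,z)W_{i,k}(u)$. Its hypothesis holds because all the $d\theta_i$ vanish on $E^s$. By (3.2), the new slope is $s_1=vs_0$ with

$$v=\delta+\sum\mu_{i,k}(k\theta_i(z))\,g_i(t,z)+\text{error}.$$

Since $\eta$ is already fixed, the error and its first three derivatives along the flow can be made arbitrarily small, by choosing first the $b_i$ and then $k$.

The main term is at least $\delta$ and is $c$-tame. It is $\gamma$-slow outside the set

$$\mathcal B=\bigcup_i\{\phi_tz:\ z\in N_i,\ |t|\le\ell\}.$$

Fix the $b_i$ and $k$ so that $v$ is $2c$-tame and is $2\gamma$-slow outside $\mathcal B$. Then $s_1$ satisfies (6.2), and $K[s_1]\le-\kappa$ outside $\mathcal B$.

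*Step 4. The second transformation.* By compactness, (6.3) holds also for small neighborhoods $U_i$ of $N_i$ in $Z_i$. The tubes $\{\phi_tz:z\in U_i,\ |t|\le T/2\}$ are therefore embedded and disjoint. Let $\lambda_i$ be a cutoff function supported in $U_i$ and equal to $1$ on $N_i$.

On $Z_i$ choose a smooth line field whose slope $-s_*(z)$ is so close to $-s_1(0,z)$ that

$$\rho(t,z)=\tfrac12\log\big(s_1(t,z)/s_*(z)\big)$$

satisfies $|\rho(0,z)|\le1$. This field avoids the constant direction in property 3, so it is the direction field of a scalar differential equation. Extend the equation to the plane with compact support, and assign to each point the value of its solution at a fixed abscissa. Near $D_i$ this gives a smooth function $\vartheta_i$, without critical points, whose level curves are tangent to the field. We may assume that it is defined on $U_i$.

In symplectic coordinates whose first member is $d\vartheta_i$, the line of slope $-s_*$ is at infinity. So the new slope of the Jacobi curve is an affine function of $(s_1-s_*)/(s_1+s_*)=\tanh\rho$, with a continuous nonzero leading coefficient $\alpha_i(z)$. Put

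$$f_i(t,z,u)=\alpha_i(z)\big[\tanh\psi_{\lambda_i(z),u}(\rho(t,z))-\tanh\rho(t,z)\big].$$

By Lemma 3 and (6.2), $f_i$ has mean zero in $u$ and vanishes for $|t|\ge c_1(R+1)$. Thus it is supported inside the $i$th tube. Mollify it slightly in $z$, and apply Lemma 2 with the functions $\vartheta_i$ and these coefficients. Up to an error that is arbitrarily small with three derivatives along the flow, the effect is to replace $\rho$ by $\psi_{\lambda_i(z),u}(\rho)$, where $u$ is constant on each orbit segment of a tube.

These curves are increasing, and (6.1) gives their curvature. On $\mathcal B$ we have $\lambda_i=1$ and $|\rho|\le L$, so the curvature is at most

$$c_1-M/c_1^2=-c_1 .$$

Outside $\mathcal B$ it is at most

$$-\kappa+\epsilon c_1^2=-\kappa/2 .$$

These strict inequalities survive the small error. By Lemma 1, the transformed Hamiltonian is a Finsler metric of negative flag curvature. The assertions on closeness follow from Lemma 2. Q.E.D.

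**7. Examples.**

EXAMPLE 1. The basic oscillation can be seen for $H=p^2/2$. With the notation of §4, let $H^*(t,p)$ be the periodic perturbation of $H$ determined on $I$ by

$$H^*_{pp}=\kappa_N(t-\sigma(kp))/D_N(t).$$

The right side has mean one in $p$, so $H^*\to H$ in $C^1$ as $k\to\infty$. By Lemma 1, the curvature of $H^*$ is $-N^2+O(N)$ for every $k$.

EXAMPLE 2. For $L=\frac12(\dot x^2-x^2)$ we have $H=\frac12(p^2+x^2)$ and $K_H=1$. Condition (ii) of Theorem 1 holds exactly when $b-a\le\pi$. On no interval is $H$ a limit of Hamiltonians that are concave in $x$. Hence curvature cannot be replaced in Theorem 1 by concavity in the given coordinates.

EXAMPLE 3. A closed cap of the round sphere, smaller than a hemisphere, lies in the interior of a simple cap. By Theorem 2, in every dimension at least two, its metric of curvature $+1$ is a limit of Finsler metrics whose flag curvatures tend uniformly to $-\infty$ on the whole cap.

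EXAMPLE 4. Donnay and Pugh [8] constructed closed surfaces in $\mathbf R^3$ with Anosov geodesic flow. They necessarily have points of positive curvature. By Theorem 3, their flows are smoothly conjugate, by maps close to the identity, to geodesic flows of Finsler metrics of negative flag curvature. These metrics cannot be Riemannian, since the marked length spectrum determines an Anosov Riemannian surface up to isometry [11].
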